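# Mediation analysis with an ordered treatment-dependent confounder: explicit monotonicity bounds for index interactions and a criterion for their sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Natural direct and indirect effects are generally not identified when the treatment affects a confounder of the mediator–outcome relation. For a three-level confounder on which the treatment acts monotonically, Valtanen et al. (2025) obtained explicit bounds governed by one sensitivity parameter per stratum. We extend this result to ordinal confounders with any number of levels and to continuous confounders. We work in structural equation models whose confounder–mediator interaction is a supermodular function of two scalar scores. This index form is automatic for a binary mediator and in the original three-level setting.

The bounds come from a minimum-cut formula. Under monotonicity, they are sharp for all compatible marginal distributions if and only if the possible levels and scores avoid one six-point configuration. If either score is two-valued or monotone in the confounder, the bounds are also sharp under bounded violations of monotonicity. In particular, for a binary mediator that may share unmeasured causes with the confounder, we obtain sharp bounds with no shape restriction on the outcome regression.

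## 1 Introduction

An intervention on behaviour often changes several things at once. When one change is studied as a mediator, another may influence both that mediator and the outcome. The natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) are then not identified (Avin et al., 2005). Even with independent structural errors, they depend on the joint distribution of the two counterfactual values of this treatment-dependent confounder (Robins and Richardson, 2010).

One remedy is monotonicity, the assumption that treatment never lowers the confounder. It identifies the effects for a binary confounder (Tchetgen Tchetgen and VanderWeele, 2014), and efficient estimators are available in that case (Rudolph and Díaz, 2022). Valtanen et al. (2025) showed that with three levels one parameter per stratum remains free, and that the ends of its explicit range give the bounds. With $K$ levels they count $(K-1)(K-2)/2$ free probabilities and leave the bounds to constrained optimisation.

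Without monotonicity, Miles et al. (2017) bounded the effects by linear programming. Levis and Bonvini (2026) characterised the sharp bounds for general confounders by optimal transport, with a rearrangement formula for binary mediators. Both results assume independent errors. The couplings that attain the rearrangement bounds need not respect monotonicity.

Monotonic couplings were studied by Arnold et al. (2020) and Nutz and Wang (2022). Their results give sharp bounds when the interaction is supermodular or submodular in the confounder's own order. Côté and Wang (2026) solve a further case, the probability that a treatment effect exceeds a threshold. In mediation analysis, however, three orders are involved. The levels of the confounder determine what monotonicity allows, while the interaction ranks individuals by their mediator and by their response to it. These orders need not agree.

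In this study, we allow all three to differ. For interactions of index form, defined in (4), we obtain the following.

- We give explicit bounds for any real-valued confounder.
- Under monotonicity, we give a necessary and sufficient condition for these bounds to be sharp for all compatible marginals. Under that condition, one parameter per stratum again connects two extremal couplings.
- When one score is two-valued or monotone, we prove sharpness under bounded violations of monotonicity.

The results also cover unmeasured confounding between the confounder and the mediator or, for a binary mediator, between the confounder and the outcome.

Section 2 describes the motivation and Section 3 states the results. Section 4 gives a numerical illustration and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Motivation

Valtanen et al. (2025) analysed the Finnish Diabetes Prevention Study. Their mediator was the trajectory of body mass index, their outcome was restricted diabetes-free time, and their confounder was a lifestyle score.

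That setting suggests three extensions. First, the score was continuous and was cut into three categories, which can leave confounding within categories. Second, some participants may react adversely to counselling, so monotonicity may hold only approximately. Third, lifestyle may share unmeasured causes with body weight or with disease risk.

## 3 Methods

### 3.1 Causal estimands

Let $A\in\{a^*,a\}$ be the treatment and $U$ a real-valued treatment-dependent confounder. The mediator $M$ takes values in a Polish space and may be a trajectory. The outcome $T$ is bounded, as a restricted survival time is. With $\theta=\mathbb E(T_{a,M_{a^*}})$, the natural effects are

$$
DE=\theta-\mathbb E(T_{a^*}),\qquad IE=\mathbb E(T_a)-\theta. \tag{1}
$$

We assume finitely many baseline strata, each containing both arms, and work within one stratum. Bounds are *sharp* if they are the endpoints of the set of values compatible with the model and the observed law. Averaging sharp stratum-specific bounds gives sharp population bounds, because the strata impose no constraints on each other.

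### 3.2 Causal model

Suppose that

$$
U=f_U(A,\xi_U),\qquad M=f_M(A,U,\xi_M),\qquad T=f_T(A,U,M,\xi_T),
$$

with $A$ independent of $(\xi_U,\xi_M,\xi_T)$. Then only $\theta$ is unidentified in (1). We consider three models.

- **Model I.** The three errors are mutually independent.
- **Model II.** $\xi_T$ is independent of $(\xi_U,\xi_M)$. The confounder and the mediator may share unmeasured causes.
- **Model III.** $\xi_M$ is independent of $(\xi_U,\xi_T)$, and $M$ is binary with $0<P(M=1\mid a,u)<1$. The confounder and the outcome may share unmeasured causes.

Model I is that of Valtanen et al. We suppress their shared random effect, which only adds an outer average to the function $c$ below.

We treat the conditional laws $P_M(\cdot\mid A,U)$ and $P_T(\cdot\mid A,U,M)$ as known at all arguments. An equation whose error is assumed independent of the other two must generate the corresponding law at every argument. For discrete variables this follows from positivity. For continuous variables it fixes a version, as continuity or a parametric model would.

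Write $X=U_{a^*}$ and $Y=U_a$, and call their values *levels*. A *threshold* is any real number or, when $U\in\{1,\dots,K\}$, any of $1,\dots,K-1$. For a chosen tolerance function $\varepsilon\ge0$, we assume

$$
P(Y\le z<X)\le\varepsilon(z)\qquad\text{for every threshold }z. \tag{2}
$$

Thus treatment moves at most a proportion $\varepsilon(z)$ of individuals down across $z$. Monotonicity is the case $\varepsilon\equiv0$, and $\varepsilon\equiv1$ imposes nothing.

The difference $D(z)=P(X\le z)-P(Y\le z)$ is identified, and

$$
P(X\le z<Y)=D(z)+P(Y\le z<X).
$$

Hence (2) is equivalent to $P(X\le z<Y)\le d(z)$, where $d=D+\varepsilon$. It is compatible with the marginals exactly when

$$
d(z)\ge0\qquad\text{for every threshold }z. \tag{3}
$$

Necessity is immediate. For sufficiency, the quantile coupling has $P(Y\le z<X)=\max\{0,-D(z)\}$. We assume (3) throughout.

### 3.3 Identification of the causal effects

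Let $Q(u,m)=\mathbb E(T\mid a,u,m)$. For binary $M$, let $\eta(u)=P(M=1\mid a^*,u)$, and let $q_m(u,\cdot)$ be the quantile function of $T$ given $(a,u,m)$. With $V$ uniform on $(0,1)$ and independent of $Y$, define:

| Model | $Z_0$ | $Z_1$ | $c(Z_0,Z_1)$ |
|---|---|---|---|
| I | $X$ | $Y$ | $\int Q(Y,m)\,P_M(dm\mid a^*,X)$ |
| II | $(X,M_{a^*})$ | $Y$ | $Q(Y,M_{a^*})$ |
| III | $X$ | $(Y,V)$ | $q_0(Y,1-V)+\eta(X)\{q_1(Y,V)-q_0(Y,1-V)\}$ |

The laws of $Z_0$ and $Z_1$ are identified. A coupling of these laws is *admissible* if it satisfies (2).

**Proposition 1.** *In each model, under (2), the identified set of $\theta$ is $\{\mathbb E_\pi\, c(Z_0,Z_1):\pi\text{ admissible}\}$.*

For Model I this is the known representation (Robins and Richardson, 2010; Levis and Bonvini, 2026) with (2) added.

We say that the interaction has *index form* if, almost surely under every admissible coupling,

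$$
c(Z_0,Z_1)=\alpha_0(Z_0)+\alpha_1(Z_1)+\int 1\{S\ge s,\ R\ge r\}\,\kappa(ds,dr). \tag{4}
$$

Here $\alpha_0,\alpha_1$ are bounded measurable functions, $S=S(Z_0)$ and $R=R(Z_1)$ are real measurable *scores*, and $\kappa$ is a finite nonnegative measure.

For bounded scores, (4) includes every twice continuously differentiable function of $(S,R)$ with nonnegative mixed derivative on a closed rectangle containing their values. That derivative is the density of $\kappa$. In particular, (4) includes the product $SR$. No relation between scores and levels is imposed.

By (4), we need to bound the probability that an event $B$ determined by $Z_0$ occurs together with an event $C$ determined by $Z_1$. Define

$$
\Psi(B,C)=\inf_L\Big[P(B,\,X\in L)+P(C,\,Y\notin L)+\sum_{i=1}^n\{d(l_i)+\varepsilon(h_i)\}\Big]. \tag{5}
$$

The infimum is over $L=\bigcup_{i=1}^n(l_i,h_i]$ with $n\ge0$ and $-\infty\le l_1<h_1<l_2<\dots<h_n\le\infty$. Finite endpoints are thresholds, and $d(-\infty)=\varepsilon(\infty)=0$. Given $\varepsilon$, every term is identified.

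If $B$ and $C$ both occur, then $X\in L$, or $Y\notin L$, or treatment moves the individual into $L$. The last case requires an upward crossing of some $l_i$ or a downward crossing of some $h_i$. Thus $\pi(B\cap C)\le\Psi(B,C)$ for every admissible $\pi$.

**Theorem 1.** *For any tolerance satisfying (3) and any such events $B$ and $C$, the maximum of $\pi(B\cap C)$ over admissible couplings is $\Psi(B,C)$.*

With $\alpha=\mathbb E\alpha_0(Z_0)+\mathbb E\alpha_1(Z_1)$, put

$$
\begin{aligned}
\theta^+&=\alpha+\int\Psi(S\ge s,\ R\ge r)\,\kappa(ds,dr),\\
\theta^-&=\alpha+\int\big\{P(R\ge r)-\Psi(S<s,\ R\ge r)\big\}\,\kappa(ds,dr).
\end{aligned}\tag{6}
$$

These expressions optimise separately at each $(s,r)$. The question is whether one coupling attains all the optima.

An *obstruction* consists of three values $(x_i,s_i)$ of $(X,S)$ and three values $(y_i,r_i)$ of $(Y,R)$ such that

$$
s_1<s_2<s_3,\qquad r_1<r_2<r_3,\qquad \max(x_1,x_3)\le y_2<x_2\le\min(y_1,y_3). \tag{7}
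$$

In other words, monotonicity forbids only the centre of the resulting $3\times3$ table.

**Theorem 2.** *Assume Model I, II or III, together with (2)–(4). Then $\theta^-\le\theta\le\theta^+$. Suppose also that one of the following holds.*

*(a) $\varepsilon\equiv0$, and the laws of $(X,S)$ and $(Y,R)$ are carried by Borel sets $\Omega_0$ and $\Omega_1$ that contain no obstruction.*

*(b) $\varepsilon$ is arbitrary, and at least one score takes at most two values or is a monotone function of its level ($S$ of $X$, or $R$ of $Y$).*

*Then the identified set of $\theta$ is $[\theta^-,\theta^+]$. Its endpoints are attained by admissible couplings $\pi^-$ and $\pi^+$ that do not depend on $\alpha_0$, $\alpha_1$ or $\kappa$. The couplings $(1-\rho)\pi^-+\rho\pi^+$, $0\le\rho\le1$, therefore generate every possible pair $(DE,IE)$.*

**Theorem 3.** *Let $\varepsilon\equiv0$. If $\Omega_0$ and $\Omega_1$ contain an obstruction, they carry laws satisfying (3) for which, with $c=SR$, neither bound in (6) is sharp.*

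Under monotonicity, the absence of an obstruction is thus necessary and sufficient for (6) to be sharp for every $\kappa$ and all compatible laws on the given sets.

### 3.4 Outcome models

For a binary mediator, $Q(u,m)=Q(u,0)+\beta(u)m$ with $\beta(u)=Q(u,1)-Q(u,0)$. The interaction is then a product in all three models. More generally, suppose that

$$
Q(u,m)=\gamma_0(m)+\gamma_1(u)+\beta(u)g(m), \tag{8}
$$

with all four functions bounded. We can take $R=\beta(Y)$, with $S=\int g\,dP_M(\cdot\mid a^*,X)$ in Model I and $S=g(M_{a^*})$ in Model II. Theorem 2(b) gives the following.

**Corollary 1.** *For any real-valued confounder and any tolerance satisfying (3), the bounds (6) are sharp in each of these cases:*

1. *Model II with a binary mediator.*
2. *Model I or III with a binary mediator and monotone $\eta$.*
3. *Model I or II with (8) and monotone $\beta$.*
4. *Model I with (8) and $\mathbb E\{g(M)\mid a^*,u\}$ monotone in $u$.*

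**Three levels.** Take Model I with $K=3$ and $\varepsilon\equiv0$. The five permitted cells other than $(2,2)$ form a spanning tree on the rows and columns, so an additive function can match $c$ on them. Hence every $c$ equals an additive function plus a multiple of $1\{X=2\}1\{Y=2\}$ on the permitted cells. Theorem 2(b) therefore applies to any mediator and outcome model. Formula (5) gives

$$
\max\{0,\,P(Y=2)-D(1)\}\le P(X=Y=2)\le\min\{P(X=2),\,P(Y=2)\}.
$$

After relabelling, this is the interval in equation (3) of Valtanen et al. (2025).

**Four levels.** Take Model I with $K=4$, $\varepsilon\equiv0$ and a binary mediator. An obstruction requires $\eta(3)$ to lie strictly between $\eta(1)$ and $\eta(2)$, and $\beta(2)$ to lie strictly between $\beta(3)$ and $\beta(4)$. There are 36 pairs of strict orderings of $\eta(1),\eta(2),\eta(3)$ and $\beta(2),\beta(3),\beta(4)$. Theorem 2(a) covers 32 of them. Supermodularity or submodularity in the levels, as required by Nutz and Wang (2022), covers four.

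**Time-to-event outcome.** In Model II, let the hazard under treatment be $h_0(t)\exp\{\gamma(u)+g(m)\}$, with $\gamma$ and $g$ bounded. Write $H_0$ for the cumulative baseline hazard. The restricted mean is $Q(u,m)=\Lambda\{\gamma(u)+g(m)\}$, where

$$
\Lambda(v)=\int_0^{t_{\max}}\exp\{-H_0(t)e^v\}\,dt.
$$

If the cumulative hazard at $t_{\max}$ is at most one for all $(u,m)$, then $\Lambda''\le0$ on the relevant range. Thus (4) holds with $S=g(M_{a^*})$ and $R=-\gamma(Y)$. The bounds are then sharp whenever $\gamma$ is monotone, whatever the law of the mediator trajectory.

### 3.5 Computation

For $K$ levels, (5) takes one pass. Put $b_k=P(B,X=k)$ and $c_k=P(C,Y=k)$. Starting from $I_1=b_1$ and $O_1=c_1$, compute

$$
I_{k+1}=b_{k+1}+\min\{I_k,\ O_k+d(k)\},\qquad
O_{k+1}=c_{k+1}+\min\{O_k,\ I_k+\varepsilon(k)\}.
$$

These are the least costs up to level $k+1$ with that level inside and outside $L$, respectively. Hence $\Psi(B,C)=\min(I_K,O_K)$. For scores with finitely many values, (6) is a finite sum of such terms.

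## 4 Numerical illustration

Consider a hypothetical trial with a binary mediator and the following values.

| Level $u$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $P(X=u)$ | 0.3 | 0.3 | 0.2 | 0.2 |
| $P(Y=u)$ | 0.2 | 0.2 | 0.3 | 0.3 |
| $\eta(u)$ | 0.2 | 0.4 | 0.6 | 0.8 |
| $\beta(u)$ | 0 | 1 | 3 | 2 |

Let $Q(u,m)=10+\beta(u)m$ and $\mathbb E(T\mid a^*)=10.6$. By Corollary 1, the sharp bounds on the direct effect are:

| | Monotonicity | $\varepsilon\equiv0.05$ | No restriction |
|---|---|---|---|
| Model I | $[0.28,\ 0.34]$ | $[0.20,\ 0.36]$ | $[-0.06,\ 0.40]$ |
| Model II | $[0.10,\ 0.62]$ | $[-0.02,\ 0.62]$ | $[-0.28,\ 0.62]$ |

Here monotonicity determines the sign of the direct effect, even if the confounder and the mediator share unmeasured causes. In Model I, the endpoints under monotonicity are attained by

$$
\pi^-=\frac1{10}\begin{pmatrix}2&0&1&0\\0&2&1&0\\0&0&1&1\\0&0&0&2\end{pmatrix},\qquad
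\pi^+=\frac1{10}\begin{pmatrix}2&1&0&0\\0&1&1&1\\0&0&2&0\\0&0&0&2\end{pmatrix},
$$

with rows indexed by $X$. The quantile coupling and the directional coupling of Nutz and Wang both give $DE=0.32$. Those two couplings give the endpoints when $K=3$, but using them here would wrongly suggest point identification.

## 5 Discussion

We have shown that the three-level result extends to any ordered confounder when the interaction has index form and there is no obstruction. For $K>3$, the one-parameter family generally omits some admissible couplings, but it still produces every possible value of the effects.

Formula (5) has familiar special cases. With $\varepsilon\equiv1$, Theorem 1 gives $\Psi(B,C)=\min\{P(B),P(C)\}$, and (6) becomes the rearrangement bound used by Levis and Bonvini (2026). For half-line events in $X$ and $Y$ with $\varepsilon\equiv0$, it recovers the distributional bounds of Arnold et al. (2020). For such events with positive tolerance, it is related to Bertino copulas (Fredricks and Nelsen, 2002).

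The proofs use classical tools. Expression (5) is a minimum cut in the sense of Ford and Fulkerson (1956). Appendix B uses the preservation of submodularity under minimisation (Topkis, 1978) and the greedy inequality of Edmonds (1970). Exchange arguments for transport go back at least to Hoffman (1963). Checking overlapping exchanges, as in Appendix D, is also the idea behind the Gröbner basis criterion; see Diaconis and Sturmfels (1998) for such bases on contingency tables.

Several limitations remain. With an obstruction, (6) is valid but can be conservative. For positive tolerance, condition (b) is sufficient and we have no necessary condition. Interactions outside (4) are left to the optimisation in Proposition 1. The confounder is scalar, and all three models retain a cross-world independence assumption. Finally, we have studied identification only, and sampling uncertainty requires separate treatment.

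## Appendix A. Identification of causal effects

*Proof of Proposition 1.* In Models I and II, independence of $\xi_T$ gives $\theta=\mathbb E\,Q(Y,M_{a^*})$. In Model I, the law of $M_{a^*}$ given $(X,Y)$ is also known to be $P_M(\cdot\mid a^*,X)$. In both models, therefore, $\theta=\mathbb E_\pi c$ for an admissible $\pi$.

In Model III, put $T^m=f_T(a,Y,m,\xi_T)$. Independence of $\xi_M$ gives

$$
\theta=\mathbb E(T^0)+\mathbb E\{\eta(X)T^1\}-\mathbb E\{\eta(X)T^0\}.
$$

It also shows that $T^m$ given $Y$ has quantile function $q_m(Y,\cdot)$. Using auxiliary randomisation, choose $V$ so that, given $Y$, it is uniform and $\eta(X)$ is a nondecreasing function of it. The Hoeffding–Fréchet rearrangement inequality, applied given $Y$, yields

$$
\mathbb E\{\eta(X)T^1\}\le\mathbb E\{\eta(X)q_1(Y,V)\},\qquad
\mathbb E\{\eta(X)T^0\}\ge\mathbb E\{\eta(X)q_0(Y,1-V)\}.
$$

Replacing $V$ by $1-V$ reverses both inequalities. So $\theta$ lies between the values of $\mathbb E\,c$ at two admissible couplings, and equals its value at a mixture of them.

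Conversely, let $\pi$ be admissible. Draw $\xi_U=(Z_0,Z_1)$ from $\pi$, independently of $A$. Set $U=X$ under $a^*$ and $U=Y$ under $a$. Generate $M$ and $T$ from their given conditional laws using independent uniform errors, with two exceptions.

- In Model II, include the mediator component of $Z_0$ in $\xi_M$, and set $M$ equal to it under $a^*$.
- In Model III, include $V$ in $\xi_T$. Under $a$, set $T=q_1(U,V)$ if $M=1$ and $T=q_0(U,1-V)$ if $M=0$.

Each construction has the required independences, reproduces the observed law, satisfies (2), and has $\theta=\mathbb E_\pi c$. ∎

*Reduction of Theorem 2.* By (4) and Fubini's theorem,

$$
\mathbb E_\pi c=\alpha+\int\pi(S\ge s,R\ge r)\,\kappa(ds,dr).
$$

From (5),

$$
|\Psi(B,C)-\Psi(B',C')|\le P(B\triangle B')+P(C\triangle C'). \tag{9}
$$

Thus the integrands in (6) are Lipschitz functions of $P(S\ge s)$ and $P(R\ge r)$, and are measurable. The inequality $\pi(B\cap C)\le\Psi(B,C)$ now gives $\theta^-\le\theta\le\theta^+$.

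Call an admissible coupling *extremal for $(S,R)$* if

$$
\pi(S\ge s,R\ge r)=\Psi(S\ge s,R\ge r)\qquad\text{for all }s,r.
$$

Such a coupling attains $\theta^+$. A coupling extremal for $(-S,R)$ attains $\Psi(S\le s,R\ge r)$ for all $s,r$. By monotone limits and (9), it also attains $\Psi(S<s,R\ge r)$, and hence $\theta^-$.

Conditions (a) and (b) are unchanged when $S$ is replaced by $-S$, and mixtures of admissible couplings are admissible. It therefore suffices to construct an extremal coupling under each condition. We need only couple $(X,S)$ with $(Y,R)$, since $Z_0$ and $Z_1$ can then be drawn from their conditional laws given these pairs.

## Appendix B. Finitely many levels and scores

Suppose that the levels are $1,\dots,K$ and the scores take finitely many values. Call the values of $(X,S)$ *rows* and those of $(Y,R)$ *columns*. Then $\Psi(B,C)$ is the minimum over $L\subseteq\{1,\dots,K\}$ of

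$$
\begin{aligned}
G(B,C,L)={}&P(B,X\in L)+P(C,Y\notin L)\\
&+\sum_{z=1}^{K-1}\big[d(z)1\{z\notin L,\ z+1\in L\}+\varepsilon(z)1\{z\in L,\ z+1\notin L\}\big].
\end{aligned}
$$

**Lemma 1.** *Order the rows and columns arbitrarily. Let $B_i$ consist of the first $i$ rows and $C_j$ of the first $j$ columns. There is a coupling $\pi^*$, not necessarily admissible, such that for all $i,j$ and every set $C$ of columns,*

$$
\pi^*(B_i\cap C_j)=\Psi(B_i,C_j),\qquad \pi^*(B_i\cap C)\le\Psi(B_i,C). \tag{10}
$$

*Proof.* Regard $G$ as a function of the membership indicators of $B^c$, $C$ and $L$. By (3), it is a nonnegative combination of terms $v(1-w)$, where $v$ and $w$ are two such indicators. Each term is submodular on $\{0,1\}^2$. Hence

$$
G(B\cup B',C\cap C',L\cap L')+G(B\cap B',C\cup C',L\cup L')\le G(B,C,L)+G(B',C',L').
$$

Choosing $L$ and $L'$ to minimise the right side gives

$$
\Psi(B\cup B',C\cap C')+\Psi(B\cap B',C\cup C')\le\Psi(B,C)+\Psi(B',C'). \tag{11}
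$$

Taking $L$ empty or full shows that $0\le\Psi(B,C)\le\min\{P(B),P(C)\}$. The upper inequality is an equality if either event is the whole space, because $\Psi$ dominates an admissible coupling.

With $B_0=C_0=\emptyset$, define

$$
\pi^*_{ij}=\Psi(B_i,C_j)-\Psi(B_{i-1},C_j)-\Psi(B_i,C_{j-1})+\Psi(B_{i-1},C_{j-1}).
$$

These entries are nonnegative by (11). Telescoping gives the equality in (10) and the correct marginals.

Fix $i$ and put $h=\Psi(B_i,\cdot)$. If column $j$ belongs to $C$, apply (11) with $B=B'=B_i$ to the sets $C\cap C_j$ and $C_{j-1}$. This gives

$$
h(C_j)-h(C_{j-1})\le h(C\cap C_j)-h(C\cap C_{j-1}).
$$

Sum over the columns in $C$. The left side sums to $\pi^*(B_i\cap C)$ and the right side to $h(C)$. ∎

Call $S$ *ordered* if $x<x'$ implies $s\le s'$ for all rows $(x,s),(x',s')$, or if it always implies $s\ge s'$. Define this likewise for $R$.

**Lemma 2.** *In the finite setting, an extremal coupling exists if one score is ordered or takes at most two values.*

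*Proof.* Interchanging the two sides, $\varepsilon$ with $d$, and $L$ with its complement preserves admissibility and $\Psi$. We may therefore assume that the condition concerns $S$. List the rows and columns by decreasing score and take $\pi^*$ from Lemma 1. It has the required probabilities for $(S,R)$, so only admissibility is at issue.

Suppose that $S$ is ordered increasingly. Break ties by decreasing level, so that each event $\{X>z\}$ is one of the $B_i$. By (10) and the choice $L=(-\infty,z]$,

$$
\pi^*(X>z,\,Y\le z)\le\Psi(X>z,\,Y\le z)\le\varepsilon(z).
$$

If $S$ is ordered decreasingly, break ties by increasing level. Then each $\{X\le z\}$ is one of the $B_i$, and $L=(z,\infty)$ gives $\pi^*(X\le z<Y)\le d(z)$. In both cases $\pi^*$ is admissible.

Now suppose that $S$ takes at most two values, and let $B$ be the event that it takes its largest value. Put

$$
\phi(z)=P(B,X\le z)-\pi^*(B,Y\le z)=\pi^*(B,Y>z)-P(B,X>z).
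$$

Apply (10) to $C=\{Y\le z\}$ and $C=\{Y>z\}$, using $L=(-\infty,z]$ and $L=(z,\infty)$, respectively. This gives $-\varepsilon(z)\le\phi(z)\le d(z)$.

Replace the restriction of $\pi^*$ to $B$ by the coupling of its row and column marginals that matches them in order of level. Do the same on $B^c$. The joint law of $(S,R)$ is unchanged. The probability of a downward crossing at $z$ becomes

$$
\max\{0,-\phi\}+\max\{0,\phi-D\}=\max\{0,\,-\phi,\,\phi-D,\,-D\},
$$

with all functions evaluated at $z$. By the bounds on $\phi$ and (3), this is at most $\varepsilon(z)$. ∎

## Appendix C. General distributions

*Proof of Theorem 2(b).* Let $\mathcal P$ be the set of all couplings of the laws of $(X,S)$ and $(Y,R)$. It is weakly compact.

For Borel sets $E_0,E_1\subseteq\mathbb R^2$, the map $\pi\mapsto\pi(E_0\times E_1)$ is continuous on $\mathcal P$. To see this, approximate each indicator in $L^1$ of its fixed marginal by continuous functions with values in $[0,1]$. The integrals of the products converge uniformly over $\mathcal P$.

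Consequently, each of the conditions

$$
\pi(Y\le z<X)\le\varepsilon(z),\qquad \pi(S\ge s,R\ge r)\ge\Psi(S\ge s,R\ge r)
$$

defines a closed subset of $\mathcal P$. By compactness, it suffices to satisfy any finite collection of them.

Group the levels into consecutive categories using the thresholds in that collection. Group the scores in the same way, according to the events $\{S\ge s\}$ and $\{R\ge r\}$ that occur in it. A score with at most two values keeps that property. A monotone function of the level becomes an ordered score. Lemma 2 therefore gives an extremal coupling of the grouped laws.

The grouped version of (5) minimises over fewer sets $L$, so it is at least $\Psi$. Given the grouped values, draw $(X,S)$ and $(Y,R)$ independently from their conditional laws within their groups. The resulting member of $\mathcal P$ satisfies the finite collection. ∎

*Proof of Theorem 1.* Use the extremal coupling just constructed for the two-valued scores $S=1_B$ and $R=1_C$. ∎

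## Appendix D. The criterion under monotonicity

Let $\varepsilon\equiv0$. Consider a list of $n$ rows $(x_i,s_i)$ and a list of $n$ columns $(y_j,r_j)$, with repetitions allowed. A cell $(i,j)$ is *permitted* if $x_i\le y_j$. A *matching* is a bijection from rows to columns that uses only permitted cells.

**Lemma 3.** *Suppose that a matching exists and the lists contain no obstruction. Then one matching maximises the number of pairs with $S\ge s$ and $R\ge r$, simultaneously for all $s,r$.*

*Proof. Step 1: ties can be broken without creating an obstruction.* Definition (7) involves the scores only through their orderings. Process the rows by nondecreasing level, building a strict order that refines the order of their scores.

For row $i$, call column $j$ *relevant* if $y_j<x_i$ and $r_j$ lies strictly between the scores of two columns of level at least $x_i$. Let $N_i$ consist of the rows whose level is at most that of some relevant column. These rows have already been processed. A relevant column of highest level serves for all of them. Hence $i$ is the middle row of an obstruction exactly when it lies strictly between two members of $N_i$.

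By assumption, $N_i$ does not contain both a score below $s_i$ and a score above it. If it contains none above, insert $i$ above all processed rows tied with it. Otherwise insert $i$ below them. Then $i$ lies between no two members of $N_i$, and later insertions preserve this.

The rows are now strictly ordered, with no obstruction. Condition (7) is invariant under exchanging rows with columns and negating all levels. The same procedure therefore breaks the column ties. Number the rows and columns increasingly in these strict orders.

*Step 2: exchanges connect all matchings.* A *move* from a matching $\sigma$ exchanges the columns of two rows $i<i'$ with $\sigma(i)>\sigma(i')$, provided both new cells are permitted. A move does not decrease any of the counts in the lemma. It strictly increases $\sum_i i\,\sigma(i)$, so every sequence of moves terminates. Call a matching *terminal* if no move is possible.

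Any two matchings $\sigma$ and $\tau$ are connected by moves and reversed moves. Indeed, let $i$ be a row of highest level, and let $\sigma(i')=\tau(i)$. If $i'\ne i$, exchanging their columns in $\sigma$ gives a matching, because $x_{i'}\le x_i\le y_{\sigma(i)}$. The result agrees with $\tau$ at $i$. Remove that row and its column, and use induction.

*Step 3: a subproblem with three rows and three columns has at most one terminal matching.* If some row or column has only one permitted cell, there are at most two matchings. If there are two, they differ by a move, so only one is terminal.

Otherwise, provided a matching exists, each row and column has at most one forbidden cell. Suppose $(i,j)$ and $(i',j')$ are forbidden, with $x_i\ge x_{i'}$. Then $(i,j')$ is also forbidden, so $j=j'$ and then $i=i'$. Thus at most one cell is forbidden in all.

Write matchings as permutations of $123$.

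- Exchanging an inverted pair takes $321$ to $231$ or to $312$. These share no cell, so at least one is a matching.
- Each of $231$ and $312$ can likewise be taken to $132$ or to $213$, which share no cell.

Hence only $123$, $132$ and $213$ can be terminal. If $123$ is a matching, the other two move to it. If not, the forbidden cell is on the diagonal. It cannot be $(2,2)$, since that would be an obstruction. It is therefore $(1,1)$ or $(3,3)$, which excludes $132$ or $213$.

*Step 4: the terminal matching is unique.* Two moves from the same matching commute if they involve disjoint pairs of rows. Otherwise two distinct moves involve three rows. By Step 3, continuing within those rows leads both results to the same matching.

We now use Newman's lemma (Newman, 1942). It states that if all sequences of moves terminate, and any two one-step successors of an element can be moved to a common element, then each element leads to exactly one terminal element. Matchings joined by a move therefore lead to the same terminal matching. By Step 2, all matchings do. Since moves never decrease the counts, this terminal matching maximises all of them. ∎

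*Proof of Theorem 2(a).* Grouping levels could create an obstruction, so we approximate by sampling.

Draw an infinite independent sample of row–column pairs from an admissible coupling. Let $\delta_n$ be the largest error of the empirical row and column laws of the first $n$ pairs, taken over all products of two intervals. By the Glivenko–Cantelli theorem, we can fix a realisation with $\delta_n\to0$ in which every pair lies in $\Omega_0\times\Omega_1$ and is permitted.

Put $k_n=\lceil4n\delta_n\rceil$. To the first $n$ rows and columns, add $k_n$ copies of a row of lowest level and $k_n$ copies of a column of highest level. The enlarged lists admit a matching and contain no obstruction. Give each entry mass $1/n$, and let $\pi_n$ be the measure of the matching supplied by Lemma 3.

Fix $B=\{S\ge s\}$ and $C=\{R\ge r\}$. By Birkhoff's theorem on doubly stochastic matrices, every monotonic coupling of the enlarged lists is a mixture of matchings. Thus $\pi_n(B\cap C)$ is maximal among those couplings. By Theorem 1, rescaled to the total mass, it equals (5) computed from these lists.

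Choose a minimising $L$ whose finite endpoints are sampled levels other than the highest. Let $N$ be its number of finite left endpoints. At each such endpoint $l$, the added rows are counted and the added columns are not. The sample version of $d(l)$ is therefore at least $d(l)-2\delta_n+k_n/n$.

Both $L$ and its complement consist of at most $N+1$ intervals. Each of the first two terms of (5) is therefore at least its population value minus $(N+1)\delta_n$. It follows that

$$
\pi_n(B\cap C)\ge\Psi(B,C)+N\Big(\frac{k_n}{n}-4\delta_n\Big)-2\delta_n\ge\Psi(B,C)-2\delta_n. \tag{12}
$$

Since $k_n/n\to0$, the marginals of $\pi_n$ converge weakly to the laws of $(X,S)$ and $(Y,R)$. A subsequence of $\pi_n$ therefore converges weakly to a coupling $\pi$ of those laws.

The set $\{X\le Y\}$ is closed, so $\pi$ is admissible. Each set $\{S\ge s,R\ge r\}$ is also closed. The portmanteau theorem and (12) give $\pi(S\ge s,R\ge r)\ge\Psi(S\ge s,R\ge r)$ for all $s,r$. Hence $\pi$ is extremal. ∎

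*Proof of Theorem 3.* Give mass $1/3$ to each row and each column in (7). Only cell $(2,2)$ is forbidden, so an admissible coupling exists and (3) holds. For $c=SR$, take $\kappa$ to be Lebesgue measure on $[s_1,s_3]\times[r_1,r_3]$.

Attaining $\theta^+$ requires maximising both

$$
\pi(S\ge s_3,R\ge r_3)=\pi_{33}\qquad\text{and}\qquad\pi(S\ge s_2,R\ge r_2)=\tfrac13+\pi_{11}.
$$

The matchings $213$ and $132$ show that $\pi_{33}$ and $\pi_{11}$ each have maximum $1/3$. Attaining both would force $\pi_{22}=1/3$, which is forbidden.

Similarly, the matchings $312$ and $231$ show that attaining $\theta^-$ requires $\pi_{13}=\pi_{31}=1/3$. This again forces $\pi_{22}=1/3$. The set of admissible tables is compact, so both bounds lie strictly outside the range of $\mathbb E_\pi c$. ∎
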